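# A derivative-free projection method for monotone equations with nonconvex constraints: sharp condition number thresholds and application in signal recovery

Claude

*Autonomous unpublished manuscript*

**Abstract:** Derivative-free projection methods for a monotone equation $F(x)=0$, $x\in\Omega$, need $\Omega$ to be convex, while the sets that describe sparse, low-rank or quantized signals are not. We allow any closed set $\Omega$ whose nearest points can be computed. The map $F$ need not be a gradient, and it is assumed to be Lipschitz and $\mu$-strongly monotone on $\Omega$ only. Let $L$ be its one-sided Lipschitz constant and $\kappa=L/\mu$. For $\kappa<2$ we give a deterministic hyperplane projection method that evaluates $F$ only on $\Omega$. It converges linearly to the solution from every starting point, at a rate that depends only on the constants of $F$. The number 2 is exact: at $\kappa=2$ every method, even a randomized one, needs exponentially many evaluations in the worst case on products of any finite alphabet with at least two letters. For solutions of sparsity or rank $s$, assume strong monotonicity along directions of sparsity or rank $m\ge 2s$, and the Lipschitz bounds along those of sparsity or rank $2(m-s)$. We prove that the threshold is then $\kappa=m/s$. Below it, the number of evaluations is polynomial in the constants of $F$. Above it, in sufficiently high dimension $n$ and with Lipschitz constant $4L\sqrt{n/s}$, it is at least exponential in $s$.

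**Keywords:** nonlinear monotone equations; nonconvex constraints; hyperplane projection; evaluation complexity; signal recovery

**Mathematics Subject Classification:** 65H10, 65K05, 90C26, 90C60

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be nonempty and closed, but not necessarily convex. Using only values of a map $F$, we want to find $x\in\Omega$ with

$$F(x)=0. \tag{1.1}$$

In signal recovery, $\Omega$ may consist of sparse vectors, low-rank matrices or words over a finite alphabet, and $F$ is a back-projected measurement residual. With fewer measurements than unknowns, $F$ can be strongly monotone on $\Omega$ without being so on its convex hull. If the back-projection is not the adjoint derivative of the measurement map, $F$ is in general not a gradient.

For convex $\Omega$ there is a well-developed theory. Solodov and Svaiter [1] used a line search to find a hyperplane separating the current point from the solutions, and projected onto it. Wang et al. [2] added convex constraints. Yu et al. [3] used spectral directions, and Liu and Feng [4] used Dai–Yuan directions. Aji et al. [5] combined the Dai–Yuan parameter with a modified conjugate descent parameter and applied the resulting method to sparse signals. Hamiss et al. [6] give recent methods of this kind. All of these works rely on convexity, and in [5] sparsity enters through a reformulation of an $\ell_1$-regularized linear least squares problem.

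For nonconvex $\Omega$, most global results use an objective function. Garg and Khandekar [7], Jain et al. [8] and Hegde [9] proved convergence of projected gradient descent for restricted condition numbers $\kappa<2$, on sparse vectors, low-rank matrices and ranges of generative models respectively. Liu and Barber [10] introduced the relative concavity of a thresholding operator and found its least possible value. Their methods, and those of Axiotis and Sviridenko [11, 12], compete with all $s$-sparse vectors while using $O(\kappa s)$ nonzero entries. Lin et al. [13] ruled out smaller powers of $\kappa$ for that task, under a version of the Small-Set Expansion Hypothesis. For linear measurements, Cai and Zhang [14] found the sharp restricted isometry condition for $\ell_1$ and nuclear norm minimization, and Zhang [15] found it for the rank-restricted LASSO.

Less is known without an objective function. One approach assumes that $\Omega$ is prox-regular [16]. Another, as in [17], uses the fact that projecting onto a closed set at most doubles the distance to the solution. For a general strongly monotone Lipschitz map this gives convergence of the projected iteration for $\kappa<2/\sqrt3$. Section 3 shows that no step size rule takes that iteration beyond $2/\sqrt3$.

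Starting from [5], we ask how far the hyperplane projection technique can go if the set of signals is itself the constraint. Here $\kappa$ is the ratio of the one-sided Lipschitz constant to the modulus of strong monotonicity, and $F$ is also assumed Lipschitz. The contributions are as follows.

- We replace the line search by a feedback search. The resulting deterministic method converges globally and linearly on **every closed set** when $\kappa<2$. It stores a fixed number of vectors and is stable under noise (Theorem 2.8 and Corollary 2.9).
- We show that **no method can improve the constant 2**, on products of finite alphabets or on subsets of a sphere with large packing number (Theorems 3.2 and 3.3).
- For solutions of sparsity or rank $s$, under the restricted conditions (4.1) and (4.2), we show that **the threshold is $m/s$** (Theorems 4.2 and 4.3).

The lower bounds count evaluations of $F$ and use no complexity hypothesis. To our knowledge, these are the first matching upper and lower thresholds for monotone equations on nonconvex sets.

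Section 2 presents the algorithm and its convergence. Section 3 gives worst-case test problems, Section 4 treats compressive sensing, and Section 5 concludes.

## 2. Algorithm: Motivation and convergence result

Let $Q\supset\Omega$ be a closed set on which $F$ may be evaluated. The basic case is $Q=\Omega$. We write $P_Q(z)$ for any point of $Q$ nearest to $z$.

**Definition 2.1.** *Let $\gamma\ge0$. A map $\Psi:\mathbb R^n\to Q$ is a $\gamma$-projection for $\Omega$ if*

$$\langle z-\Psi(z),\,x-\Psi(z)\rangle\le\gamma\|x-\Psi(z)\|^2\qquad\forall z\in\mathbb R^n,\ x\in\Omega. \tag{2.1}$$

The least such $\gamma$ is the relative concavity of Liu and Barber [10], here defined for general sets. No continuity of $\Psi$ is required.

**Example 2.2.** Let $Q=\Omega$. If $\Omega$ is convex, $P_\Omega$ is a $0$-projection. For every closed $\Omega$ it is a $\frac12$-projection, because $y=P_\Omega(z)$ and $x\in\Omega$ satisfy

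$$\|z-y\|^2\le\|z-x\|^2=\|z-y\|^2-2\langle z-y,x-y\rangle+\|x-y\|^2 .$$

We make the following assumptions, with constants $0<\mu\le L\le B$.

- (*Assumption 1*) $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x\in\Omega$, $y\in Q$.
- (*Assumption 2*) $\langle F(x)-F(y),x-y\rangle\le L\|x-y\|^2$ for all $x,y\in Q$.
- (*Assumption 3*) $\|F(x)-F(y)\|\le B\|x-y\|$ for all $x,y\in Q$.

Put $\kappa=L/\mu$. One may always take $L=B$. We keep the two constants apart because only $L$ enters the condition for convergence. By Assumption 1, problem (1.1) has at most one solution.

The algorithm uses the analogue for $\Psi$ of Robinson's normal map [18]:

$$y=\Psi(z),\qquad v=F(y)+c\,(z-y). \tag{2.2}$$

If $\gamma c\le\mu$, every half-space $\{x:\langle v,x-y\rangle\le0\}$ contains the solution. The difficulty is to find such a half-space that excludes the current point $x_k$. Shortening the step does not help, since all of $Q$ may be far from $x_k$.

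Instead, we feed each displacement $x_k-y$ back into $z$, as in sigma-delta quantization [19], so that the trial points tend to surround $x_k$. Over such a family only the one-sided constant of $F$ matters, and a useful half-space must appear if $c>L$. The requirements $c>L$ and $\gamma c\le\mu$ are compatible exactly when $\gamma\kappa<1$.

**Algorithm 2.3.**

**Step 0.** Take $x_0\in\mathbb R^n$ and $\theta\in(0,1]$. Put $\sigma=\theta L/6$, $c=L+3\sigma$ and $k=0$.

**Step 1.** Put $F_k=F(P_Q(x_k))$, $z_1=x_k-F_k/c$ and $j=1$.

**Step 2.** Compute $y_j=\Psi(z_j)$ and $v_j=F(y_j)+c(z_j-y_j)$.

**Step 3.** If

$$\sum_{i=1}^j\langle v_i,x_k-y_i\rangle\ge\sigma\sum_{i=1}^j\|x_k-y_i\|^2, \tag{2.3}$$

put $M_k=j$ and go to Step 4. Otherwise put $z_{j+1}=z_j+\frac{2\sigma}{c}(x_k-y_j)$, increase $j$ by one and return to Step 2.

**Step 4.** Compute

$$g_k=\frac1{M_k}\sum_{i=1}^{M_k}v_i,\qquad h_k=\frac1{M_k}\sum_{i=1}^{M_k}\langle v_i,x_k-y_i\rangle,\qquad \alpha_k=\min\Big\{\frac{h_k}{\|g_k\|^2},\frac1\sigma\Big\},$$

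with $\alpha_k=1/\sigma$ if $g_k=0$. Put $x_{k+1}=x_k-\alpha_kg_k$.

**Step 5.** Increase $k$ by one and return to Step 1.

**Remark 2.4.** Apart from the cap $1/\sigma$, which is needed for noisy problems, Step 4 is the hyperplane projection of [1]. The sums can be accumulated, so the storage is $O(n)$. The points $x_k$ need not lie in $Q$, but all evaluations of $F$ do. A feasible output is $P_\Omega(x_k)$, whose distance to any point of $\Omega$ is at most twice that of $x_k$.

To cover noisy problems, for $\bar x\in\Omega$ let $\eta(\bar x)$ be the least $\eta\ge0$ such that

$$\langle F(\bar x),y-\bar x\rangle\ge-\eta\|y-\bar x\|\qquad\forall y\in Q .$$

Then $\eta(\bar x)\le\|F(\bar x)\|$, and $\eta$ vanishes at a solution.

**Lemma 2.5.** *Let Assumption 1 hold, and let $\Psi$ be a $\gamma$-projection with $\gamma\kappa\le1-\theta$. Put $\nu=\theta\mu/2$. For every $z\in\mathbb R^n$ and $\bar x\in\Omega$, the pair (2.2) satisfies*

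$$2\langle v,y-\bar x\rangle\ge\nu\|y-\bar x\|^2-\eta(\bar x)^2/\nu. \tag{2.4}$$

*Proof.* We have $\gamma c=\gamma L(1+\theta/2)\le\mu(1-\theta)(1+\theta/2)\le\mu-\nu$. Put $t=\|y-\bar x\|$ and $\eta=\eta(\bar x)$. Assumption 1 and (2.1) give

$$\langle v,y-\bar x\rangle\ge\mu t^2-\eta t-\gamma ct^2\ge\nu t^2-\eta t .$$

Now use $2\eta t\le\nu t^2+\eta^2/\nu$. $\square$

The next lemma is the main step. Within iteration $k$, write

$$d_i=y_i-x_k,\qquad f_i=F(y_i)-F_k,\qquad u_j=\sum_{i=1}^jd_i,\qquad S_j=\sum_{i=1}^j\|d_i\|^2,$$

with $u_0=0$.

**Lemma 2.6.** *Let Assumptions 2 and 3 hold. If (2.3) fails at the index $j$, then*

$$j<B^2/\sigma^2\qquad\text{and}\qquad\sigma\|u_j\|\le2B\sqrt{S_j/j}. \tag{2.5}$$

*In particular, the search stops with $M_k\le\lceil B^2/\sigma^2\rceil$.*

*Proof.* Steps 1 and 3 give $z_i=x_k-(F_k+2\sigma u_{i-1})/c$, so

$$v_i=f_i-c\,d_i-2\sigma u_{i-1}. \tag{2.6}$$

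Since $y_i\in Q$, we have $\|P_Q(x_k)-x_k\|\le\|d_i\|$. Hence

$$\|f_i\|\le B\|y_i-P_Q(x_k)\|\le2B\|d_i\|. \tag{2.7}$$

Consider the identity

$$\sum_{i=1}^j\langle f_i,d_i\rangle=\frac1{2j}\sum_{i,l=1}^j\langle f_i-f_l,d_i-d_l\rangle+\Big\langle\frac1j\sum_{i=1}^jf_i,\ u_j\Big\rangle .$$

By Assumption 2, applied to all pairs of trial points, the first term on the right is at most

$$\frac L{2j}\sum_{i,l=1}^j\|d_i-d_l\|^2=L\Big(S_j-\frac{\|u_j\|^2}{j}\Big)\le LS_j .$$

By (2.7) and the Cauchy–Schwarz inequality, the second term is at most $2B\sqrt{S_j/j}\,\|u_j\|$. Moreover,

$$2\sum_{i=1}^j\langle u_{i-1},d_i\rangle=\|u_j\|^2-S_j .$$

Combining these facts with (2.6) and $c-L=3\sigma$, we obtain

$$\begin{aligned}\sum_{i=1}^j\langle v_i,x_k-y_i\rangle&=(c-\sigma)S_j+\sigma\|u_j\|^2-\sum_{i=1}^j\langle f_i,d_i\rangle\\&\ge2\sigma S_j+\sigma\|u_j\|^2-2B\sqrt{S_j/j}\,\|u_j\| .\end{aligned}$$

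If (2.3) fails, it follows that

$$\sigma S_j+\sigma\|u_j\|^2<2B\sqrt{S_j/j}\,\|u_j\|. \tag{2.8}$$

In particular $S_j>0$ and $u_j\ne0$. The left side of (2.8) is at least $2\sigma\sqrt{S_j}\|u_j\|$, which gives the first inequality in (2.5). It is also at least $\sigma\|u_j\|^2$, which gives the second. $\square$

**Lemma 2.7.** *Under Assumptions 2 and 3,*

$$\frac{\theta L}{800B^2}\le\alpha_k\le\frac1\sigma\qquad\text{and}\qquad\alpha_k\|g_k\|^2\le h_k. \tag{2.9}$$

*Proof.* Put $M=M_k$ and $D=\sqrt{S_M/M}$. By (2.3), $h_k\ge\sigma D^2\ge0$, so only the lower bound on $\alpha_k$ needs proof. The test failed at every $j<M$. Thus (2.5), (2.6) and (2.7) give

$$\|g_k\|\le(2B+c)D+\frac{2\sigma}M\sum_{j=1}^{M-1}\|u_j\|\le(2B+c)D+\frac{4B\sqrt{S_M}}M\sum_{j=1}^{M-1}\frac1{\sqrt j}\le(10B+c)D .$$

Since $\sigma\le c$, both entries of the minimum defining $\alpha_k$ are at least $\sigma/(10B+c)^2$. The claim follows from $c\le3B/2$ and $\sigma=\theta L/6$. $\square$

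**Theorem 2.8.** *Let Assumptions 1–3 hold, and let $\Psi$ be a $\gamma$-projection with $\gamma\kappa\le1-\theta$. For every $x_0\in\mathbb R^n$ and $\bar x\in\Omega$, Algorithm 2.3 satisfies*

$$\|x_k-\bar x\|\le(1-q)^{k/2}\|x_0-\bar x\|+\frac{4\eta(\bar x)}{\theta\mu},\qquad q=\frac{\theta^2\mu L}{6400B^2}. \tag{2.10}$$

*If $\bar x$ solves (1.1) and $0<\varepsilon\le\frac12$, then $\|x_k-\bar x\|\le\varepsilon\|x_0-\bar x\|$ after*

$$O\Big(\theta^{-4}(B/L)^4\,\kappa\log\frac1\varepsilon\Big) \tag{2.11}$$

*evaluations of $F$, $\Psi$ and $P_Q$. The implied constant is absolute.*

*Proof.* Put $R_k=\|x_k-\bar x\|$, $\eta=\eta(\bar x)$ and $M=M_k$. By Lemma 2.5,

$$2\langle g_k,x_k-\bar x\rangle=2h_k+\frac2M\sum_{i=1}^M\langle v_i,y_i-\bar x\rangle\ge2h_k+\frac\nu M\sum_{i=1}^M\|y_i-\bar x\|^2-\frac{\eta^2}\nu .$$

Expand $R_{k+1}^2$ and use $\alpha_k\|g_k\|^2\le h_k$, followed by (2.3). This gives

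$$R_{k+1}^2\le R_k^2-\alpha_k\Big[\frac1M\sum_{i=1}^M\big(\sigma\|x_k-y_i\|^2+\nu\|y_i-\bar x\|^2\big)-\frac{\eta^2}\nu\Big].$$

Let $\omega=\theta\mu/8$, so that $1/\sigma+1/\nu\le1/\omega$. The triangle and Cauchy–Schwarz inequalities give

$$\omega R_k^2\le\sigma\|x_k-y_i\|^2+\nu\|y_i-\bar x\|^2$$

for each $i$. With $E=\eta/\sqrt{\nu\omega}=4\eta/(\theta\mu)$, we conclude that

$$R_{k+1}^2-E^2\le(1-\alpha_k\omega)(R_k^2-E^2).$$

By Lemma 2.7, $q\le\alpha_k\omega\le1$. Hence the positive part of $R_k^2-E^2$ is at most $(1-q)^kR_0^2$, which proves (2.10).

If $\eta=0$, then $\lceil2q^{-1}\log(1/\varepsilon)\rceil$ iterations suffice. By Lemma 2.6, each uses at most $1+\lceil36B^2/(\theta L)^2\rceil$ evaluations of each map. This proves (2.11). $\square$

Example 2.2 now gives the result for general constraints.

**Corollary 2.9.** *Let $\Omega=Q$ be any nonempty closed set, let Assumptions 1–3 hold with $\kappa<2$, and let (1.1) have a solution. With $\Psi=P_\Omega$ and $\theta=1-\kappa/2$, Algorithm 2.3 converges linearly to that solution from every starting point. It reduces the error by a factor $\varepsilon\le\frac12$ with*

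$$O\big((2-\kappa)^{-4}(B/L)^4\log(1/\varepsilon)\big)$$

*projections onto $\Omega$ and evaluations of $F$ on $\Omega$.*

## 3. Worst-case test problems

In this section $Q=\Omega$. The first problem shows that the usual projected iteration does not reach the range of Corollary 2.9.

**Problem 1.** Identify $\mathbb R^2$ with $\mathbb C$, and let

$$\Omega=\{0\}\cup\{x:|x|=1\},\qquad F(x)=\big(1+\mathrm i\sqrt{\kappa^2-1}\big)x .$$

Here $\mu=1$, $L=B=\kappa$, and the solution is $0$. If $|x|=1$, then $|x-\lambda F(x)|\ge\sqrt{1-\kappa^{-2}}$ for every real $\lambda$. For $\kappa>2/\sqrt3$ this exceeds $\frac12$. Thus the iteration $x_{k+1}=P_\Omega(x_k-\lambda_kF(x_k))$, started on the circle, stays there for every choice of the steps $\lambda_k$, including spectral steps.

The remaining problems are hard for all methods. A *method* may be randomized and may do unlimited computation. It knows $\Omega,\mu,L,B$, but learns about $F$ only through values at adaptively chosen points. We use the following standard hiding argument (compare [20]).

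**Lemma 3.1.** *Let $\xi$ be random, and suppose that the map $F_\xi$ agrees with a fixed map $F^0$ outside a set $U_\xi$. Suppose also that $\Pr(x\in U_\xi)\le p$ for every fixed $x$. If a method uses at most $T$ evaluations and, for every $\xi$, returns a point of $U_\xi$ with probability at least $\frac12$, then $T\ge\frac1{2p}-1$.*

*Proof.* Fix the random choices of the method and run it on $F^0$ for at most $T$ evaluations. Its queries and output form a set of at most $T+1$ points that does not depend on $\xi$. If none lies in $U_\xi$, the run on $F_\xi$ is identical and fails. The average probability of success is therefore at most $(T+1)p$. $\square$

**Problem 2.** Let $\Omega$ be any closed subset of the unit sphere, and let $\rho>0$. For $\xi\in\Omega$, put

$$F_\xi(x)=2\big(x-\phi(\|x-\xi\|)\,\xi\big),\qquad\phi(t)=\frac{(\rho-t)_+}{\rho+t},$$

where $(\cdot)_+=\max\{0,\cdot\}$.

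**Theorem 3.2.** *The maps of Problem 2 satisfy $F_\xi(\xi)=0$ and Assumptions 1–3 with $\mu=1$, $L=2$ and $B=2+4/\rho$. Suppose that $\Omega$ contains $K$ points at mutual distance at least $2\rho$. A method that finds the solution of each of these problems with error less than $\rho$, with probability at least $\frac12$, needs at least $K/2-1$ evaluations in the worst case.*

*Proof.* Since $\phi(0)=1$, we have $F_\xi(\xi)=0$. The function $\phi$ is nonincreasing and $(2/\rho)$-Lipschitz, which gives $B$. We claim that

$$0\le\phi(t)-\phi(t')\le\frac{t'-t}{t'+t}\qquad(0\le t<t'). \tag{3.1}$$

If $t'\le\rho$, the difference equals $2\rho(t'-t)/((\rho+t)(\rho+t'))$, and (3.1) reduces to $(\rho-t)(\rho-t')\ge0$. If $t<\rho<t'$, it equals $(\rho-t)/(\rho+t)$, which is at most $(t'-t)/(t'+t)$. If $t\ge\rho$, it is zero.

Take $x,y\in\Omega$ with $t=\|x-\xi\|\le t'=\|y-\xi\|$. On the sphere, $2\langle\xi,x-y\rangle=t'^2-t^2$. Therefore

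$$\langle F_\xi(x)-F_\xi(y),x-y\rangle=2\|x-y\|^2-(\phi(t)-\phi(t'))(t'^2-t^2).$$

By (3.1), the subtracted term lies between $0$ and $(t'-t)^2\le\|x-y\|^2$. This proves Assumptions 1 and 2.

Choose $\xi$ uniformly among the $K$ points, and let $U_\xi$ be the open ball of radius $\rho$ about $\xi$. These balls are disjoint, so Lemma 3.1 applies with $F^0(x)=2x$ and $p=1/K$. $\square$

For example, let $\Omega$ consist of the $N\times N$ permutation matrices divided by $\sqrt N$, and take $\rho=\frac12$, so that $B=5L$. At most a fraction $1/\lceil N/2\rceil!$ of all permutations agree with a given one in at least half of the positions. A greedy choice therefore gives $K\ge\lceil N/2\rceil!$. For any fixed $\kappa<2$ and $B=5L$, Corollary 2.9 finds the solution exactly with $O(\log N)$ evaluations and linear assignment problems. At $\kappa=2$, at least $\frac12\lceil N/2\rceil!-1$ evaluations are needed.

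The next problem shows that 2 remains the threshold when $L$ is the ordinary Lipschitz constant.

**Problem 3.** Let $\mathcal A$ be a finite subset of a Euclidean space with at least two points, and let $\Omega=\mathcal A^N$. After translation and scaling, a closest pair in $\mathcal A$ is $\pm a$ with $\|a\|=1$. Put $R=\max_{b\in\mathcal A}\|b\|$. For $\xi\in\{a,-a\}^N$ and $x\in\Omega$, let

$$F_\xi(x)=2\big(x-\phi(\langle\xi,x\rangle/N)\,\xi\big),\qquad\phi(t)=\min\{1,(2t-1)_+\}.$$

Outside $\Omega$, put $F_\xi(x)=2x$.

**Theorem 3.3.** *Consider the solvable problems (1.1) on $\Omega=\mathcal A^N$ that satisfy Assumptions 1–3 with $B=L$.*

*(i) If $\kappa<2$, Algorithm 2.3 finds the exact solution with $O((2-\kappa)^{-4}\log(2RN))$ evaluations.*

*(ii) If $\kappa\ge2$, every method that finds it with probability at least $\frac12$ needs at least $\frac12\exp(N/(8R^2))-1$ evaluations in the worst case.*

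*Proof.* (i) Start in $\Omega$, where the error is at most $2R\sqrt N$. Distinct points of $\Omega$ are at distance at least 2, so $P_\Omega(x_k)$ is the solution once the error is below 1. Apply Corollary 2.9.

(ii) By scaling and inclusion of the classes, it suffices to treat $\mu=1$ and $L=2$. The maps of Problem 3 satisfy $F_\xi(\xi)=0$. For $x,y\in\Omega$ and $d=x-y$,

$$F_\xi(x)-F_\xi(y)=2\big(I-t\,\xi\xi^T/N\big)d$$

for some $t\in[0,2]$. Since $\|\xi\|^2=N$, the map is 2-Lipschitz on $\Omega$.

Every nonzero block $d_i$ of $d$ has norm at least 2. Hence $|\langle\xi,d\rangle|\le\sum_i\|d_i\|\le\frac12\|d\|^2$. As $\phi$ takes values in $[0,1]$,

$$\langle F_\xi(x)-F_\xi(y),d\rangle\ge2\|d\|^2-2|\langle\xi,d\rangle|\ge\|d\|^2 .$$

Choose $\xi$ uniformly and put $U_\xi=\{x\in\Omega:\langle\xi,x\rangle>N/2\}$. This set contains $\xi$, and $F_\xi(x)=2x$ outside it. Hoeffding's inequality gives $\Pr(x\in U_\xi)\le\exp(-N/(8R^2))$. Apply Lemma 3.1. $\square$

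## 4. Application in compressive sensing

Suppose that a signal is observed through a possibly nonlinear map $\Phi$, giving data $h$. For a fixed back-projection $W$, the residual $F(x)=W(\Phi(x)-h)$ can be evaluated without derivatives of $\Phi$. We determine when restricted monotonicity of a map $F$ is enough for efficient recovery.

We treat two cases together. In the *vector case*, the space is $\mathbb R^n$ and $\Sigma_r$ is the set of vectors with at most $r$ nonzero entries. In the *matrix case*, the space is $\mathbb R^{n\times n}$ with the Frobenius inner product, and $\Sigma_r$ is the set of matrices of rank at most $r$.

In both cases we can write $z=\sum_{i=1}^nt_iE_i$ with $t_1\ge\dots\ge t_n\ge0$. The orthonormal elements $E_i$ are signed coordinate vectors, or the rank-one terms of a singular value decomposition. Put $\|z\|_{(r)}^2=\sum_{i\le r}t_i^2$. The Cauchy–Schwarz inequality, with von Neumann's trace inequality in the matrix case, gives

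$$|\langle z,d\rangle|\le\|z\|_{(r)}\|d\|\qquad(d\in\Sigma_r).$$

Let $\Omega=\Sigma_s$ and $2s\le m\le n$. We assume that

$$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2\qquad\text{if }x-y\in\Sigma_m, \tag{4.1}$$

$$\langle F(x)-F(y),x-y\rangle\le L\|x-y\|^2,\quad\|F(x)-F(y)\|\le B\|x-y\|\qquad\text{if }x-y\in\Sigma_{2(m-s)}. \tag{4.2}$$

For $m=2s$, all three bounds have order $2s$. Put $r=m-s$, $\beta=s/r\le1$ and $Q=\Sigma_r$, and define

$$\Psi(z)=\sum_{i=1}^r\Big(t_i-\frac{1-\beta}2\,t_{r+1}\Big)E_i. \tag{4.3}$$

The value of $\gamma$ in the next lemma is the optimal relative concavity found in [10], where it is attained by other thresholding rules. We verify it for (4.3).

**Lemma 4.1.** *The map (4.3) is a $\gamma$-projection for $\Sigma_s$ with $\gamma=s/m$.*

*Proof.* Let $y=\Psi(z)$ and $w=y+(z-y)/(2\gamma)$. Then

$$\gamma\|x-y\|^2-\langle z-y,x-y\rangle=\gamma\big(\|x-w\|^2-\|w-y\|^2\big).$$

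Let $y_i,w_i$ be the coefficients of $E_i$, and put $\tau=t_{r+1}/(2\gamma)$. For $i>r$ we have $y_i=0$ and $0\le w_i\le\tau$. For $i\le r$, the relation $\gamma=\beta/(1+\beta)$ gives

$$w_i-y_i=\frac{1-\beta}2\tau,\qquad y_i\ge\beta\tau,\qquad w_i\ge\frac{1+\beta}2\tau .$$

The minimum of $\|x-w\|^2$ over $\Sigma_s$ equals $\sum_{i\notin S}w_i^2$ for some set $S$ of $s$ indices. In the matrix case this is the Eckart–Young theorem. Suppose that $j$ indices of $S$ are at most $r$. For every $x\in\Sigma_s$,

$$\begin{aligned}\|x-w\|^2-\|w-y\|^2&\ge\tau^2\Big[(r-j)\frac{(1+\beta)^2}4-r\frac{(1-\beta)^2}4-(s-j)\Big]\\&=j\tau^2\Big[1-\frac{(1+\beta)^2}4\Big]\ge0,\end{aligned}$$

where we used $r\beta=s$. $\square$

**Theorem 4.2.** *Let (4.1) and (4.2) hold with $\kappa<m/s$, and put $\theta=1-\kappa s/m$. Algorithm 2.3 with the map (4.3) evaluates $F$ only on $\Sigma_{m-s}$. For every $\bar x\in\Sigma_s$, with $q$ as in (2.10),*

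$$\|x_k-\bar x\|\le(1-q)^{k/2}\|x_0-\bar x\|+\frac{4\|F(\bar x)\|_{(m)}}{\theta\mu}.$$

*If $F(\bar x)=0$, the evaluation bound (2.11) holds.*

*Proof.* We have $Q-\Omega\subset\Sigma_m$ and $Q-Q\subset\Sigma_{2(m-s)}$. Hence Assumptions 1–3 hold and $\eta(\bar x)\le\|F(\bar x)\|_{(m)}$. Apply Lemma 4.1 and Theorem 2.8. $\square$

We now show that $m/s$ cannot be increased, even by methods that evaluate $F$ at dense points. The construction uses a two-level vector, as do the counterexamples for $\ell_1$ minimization in [14]. Here it is combined with a nonsymmetric term that is switched off unless the query is correlated with the solution.

**Theorem 4.3.** *Let $2s\le m\le n$ and $\kappa=L/\mu>m/s$. Put*

$$\gamma=\frac sm,\qquad\delta=\frac{\gamma\kappa-1}{4\kappa+2},$$

*and suppose that $n\ge44s/\delta^4$. Consider the maps that satisfy (4.1) and (4.2) with $B=4L\sqrt{n/s}$ and have a zero of norm one in $\Sigma_s$. Suppose that a method finds this zero with error at most $\frac12$, with probability at least $\frac12$ for each such map, using at most $T$ evaluations at arbitrary points. Then*

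$$T+1\ge\begin{cases}\dfrac12\Big(\dfrac{\delta^4n}{44s}\Big)^{\delta^2s/4}&\text{in the vector case},\\[3mm]\dfrac12\exp\Big(\dfrac{\delta^2s(n-2)}{384}\Big)&\text{in the matrix case}.\end{cases}$$

*Proof.* Note that $\gamma\le\frac12$, $0<\delta<\gamma/4$ and $(1+2\delta)/(\gamma-4\delta)=\kappa$.

*The maps.* In the vector case, let $\mathbf 1$ be the vector of ones and $\Pi$ the indicator vector of a uniformly random set $S$ of size $s$. In the matrix case, let $\mathbf 1$ be the identity and $\Pi$ a uniformly random orthogonal projector of rank $s$. Put

$$\xi=\Pi/\sqrt s,\qquad a=\gamma\mathbf 1/\sqrt s .$$

Then $\|\xi\|=1$ and $\langle a,\xi\rangle=\gamma$. Since $1-\gamma\ge\gamma$,

$$\|\xi-a\|_{(m)}^2=(1-\gamma)^2+\frac{m-s}s\gamma^2=1-\gamma,\qquad\|a\|_{(m)}^2=\gamma,\qquad\|a\|_{(2m)}\le1. \tag{4.4}$$

Define $\varphi(x)=(\langle\xi,x\rangle-\delta\|x\|)_+$ and

$$F_\xi(x)=\frac L{1+2\delta}\Big[(1-\delta)x-\varphi(x)(\xi-2a)-\big(\langle a,x\rangle+2-2\delta-\gamma\big)a\Big].$$

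Since $\varphi(\xi)=1-\delta$, we have $F_\xi(\xi)=0$.

*The constants.* Let $d=x-y\in\Sigma_{2m}$. For some $t\in[0,1]$,

$$\varphi(x)-\varphi(y)=t\big(\langle\xi,d\rangle-\delta(\|x\|-\|y\|)\big).$$

It follows that

$$\frac{1+2\delta}L\langle F_\xi(x)-F_\xi(y),d\rangle=(1-\delta)\|d\|^2-t\langle\xi-a,d\rangle^2-(1-t)\langle a,d\rangle^2+\zeta, \tag{4.5}$$

where $|\zeta|\le\delta\|d\|\,|\langle\xi-2a,d\rangle|\le3\delta\|d\|^2$ by (4.4).

The right side of (4.5) is at most $(1+2\delta)\|d\|^2$. If $d\in\Sigma_m$, both squared inner products are at most $(1-\gamma)\|d\|^2$, so it is at least $(\gamma-4\delta)\|d\|^2$. This proves (4.1) and the first part of (4.2). For the second part, $\|a\|\le\frac12\sqrt{n/s}$ and $\delta<\frac18$ give

$$\|F_\xi(x)-F_\xi(y)\|\le L\big[1-\delta+(1+\delta)(1+2\|a\|)+\|a\|\big]\|d\|\le4L\sqrt{n/s}\,\|d\| .$$

*Hiding the solution.* Outside $U_\xi=\{x:\langle\xi,x\rangle>\delta\|x\|\}$, the map $F_\xi$ agrees with a map that does not depend on $\xi$. Every $x\notin U_\xi$ satisfies

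$$\|x-\xi\|^2\ge\|x\|^2-2\delta\|x\|+1\ge1-\delta^2>\tfrac14,$$

so a successful output lies in $U_\xi$. By Lemma 3.1, it remains to bound $\Pr(\langle\xi,x\rangle>\delta)$ for a fixed $x$ of norm one.

In the vector case, let $H=\{i:|x_i|>\delta/(2\sqrt s)\}$, so that $|H|\le4s/\delta^2$. We have

$$\langle\xi,x\rangle\le\delta/2+\sqrt{|S\cap H|/s}.$$

The event therefore requires $|S\cap H|\ge j$, where $j=\lceil\delta^2s/4\rceil$. Its probability is at most

$$\binom{|H|}j\Big(\frac sn\Big)^j\le\Big(\frac{\mathrm e|H|s}{jn}\Big)^j\le\Big(\frac{44s}{\delta^4n}\Big)^{\delta^2s/4}.$$

In the matrix case we use the following concentration inequality [21, Theorem 5.17]. If $O$ is Haar distributed on $SO(n)$ and $f$ is $\ell$-Lipschitz in the Frobenius norm, then for $b>0$,

$$\Pr\big(f(O)\ge\mathbb Ef(O)+b\big)\le\exp\big(-(n-2)b^2/(24\ell^2)\big).$$

Write $\Pi=O\Pi_0O^T$ with $\Pi_0$ fixed. The function $f(O)=\langle\xi,x\rangle$ is $(2/\sqrt s)$-Lipschitz, and

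$$\mathbb Ef(O)=\frac{\sqrt s}{n}\operatorname{tr}x\le\sqrt{s/n}\le\delta/2 .$$

Taking $b=\delta/2$ bounds the probability by $\exp(-\delta^2s(n-2)/384)$. $\square$

**Remark 4.4.** Fix $\kappa$ and the ratio $m/s$, and let $B=4L\sqrt{n/s}$. If $\kappa<m/s$, then $O((n/s)^2\log(1/\varepsilon))$ evaluations suffice. If $\kappa>m/s$ and $n/s$ is sufficiently large, merely halving the initial error takes at least $(n/s)^{c_0s}$ evaluations for vectors and $\exp(c_0ns)$ for matrices, for some $c_0>0$.

For $m=2s$, the condition $\kappa<2$ corresponds to the restricted isometry bound $\delta_{2s}<1/3$ of [7, 8]. That bound thus remains sufficient without an objective function, and it is sharp for the class (4.1)–(4.2). The larger range $\delta_{2s}<1/\sqrt2$ available for linear measurements [14] does not extend to this class.

## 5. Conclusions

Convexity of the constraint set can be removed from the hyperplane projection technique for strongly monotone Lipschitz equations, provided that $\gamma\kappa<1$. This condition reads $\kappa<2$ on an arbitrary closed set, and $\kappa<m/s$ for sparse or low-rank solutions under (4.1) and (4.2). The lower bounds show that no method based on values of $F$ can improve either threshold in the stated classes.

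We have not settled the boundary case $\kappa=m/s$ of Section 4, and we do not claim that the powers of $\theta$ and $B/L$ in (2.11) are optimal. The method needs $L$ and a valid margin $\theta$ as inputs, and it has not been tested numerically.

## References

1. M. V. Solodov, B. F. Svaiter, A globally convergent inexact Newton method for systems of monotone equations, In: *Reformulation: Nonsmooth, piecewise smooth, semismooth and smoothing methods*, Kluwer, 1998, 355–369.
2. C. W. Wang, Y. J. Wang, C. L. Xu, A projection method for a system of nonlinear monotone equations with convex constraints, *Math. Meth. Oper. Res.*, **66** (2007), 33–46.
3. Z. S. Yu, J. Lin, J. Sun, Y. H. Xiao, L. Y. Liu, Z. H. Li, Spectral gradient projection method for monotone nonlinear equations with convex constraints, *Appl. Numer. Math.*, **59** (2009), 2416–2423.
4. J. K. Liu, Y. M. Feng, A derivative-free iterative method for nonlinear monotone equations with convex constraints, *Numer. Algorithms*, **82** (2019), 245–262.
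5. S. Aji, P. Kumam, A. M. Awwal, M. M. Yahaya, K. Sitthithakerngkiet, An efficient DY-type spectral conjugate gradient method for system of nonlinear monotone equations with application in signal recovery, *AIMS Mathematics*, **6** (2021), 8078–8106.
6. K. Hamiss, M. Alshahrani, M. N. Syed, Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity, arXiv:2605.15570, 2026.
7. R. Garg, R. Khandekar, Gradient descent with sparsification: An iterative algorithm for sparse recovery with restricted isometry property, *Proc. ICML*, 2009, 337–344.
8. P. Jain, R. Meka, I. S. Dhillon, Guaranteed rank minimization via singular value projection, *Adv. Neural Inf. Process. Syst.*, **23** (2010).
9. C. Hegde, Algorithmic aspects of inverse problems using generative models, *Proc. 56th Allerton Conference*, 2018.
10. H. Liu, R. F. Barber, Between hard and soft thresholding: Optimal iterative thresholding algorithms, *Inf. Inference*, **9** (2020), 899–933.
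11. K. Axiotis, M. Sviridenko, Sparse convex optimization via adaptively regularized hard thresholding, arXiv:2006.14571, 2020.
12. K. Axiotis, M. Sviridenko, Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime, arXiv:2204.08274, 2022.
13. H. Lin, V. Mirrokni, D. P. Woodruff, The condition-number barrier in sparse least squares, arXiv:2608.02588, 2026.
14. T. T. Cai, A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, *IEEE Trans. Inform. Theory*, **60** (2014), 122–132.
15. R. Y. Zhang, Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO, arXiv:2608.29018, 2026.
16. M. Bounkhel, L. Tadj, A. Hamdi, Iterative schemes to solve nonconvex variational problems, *J. Inequal. Pure Appl. Math.*, **4** (2003), Article 14.
17. S. Oymak, B. Recht, M. Soltanolkotabi, Sharp time–data tradeoffs for linear inverse problems, *IEEE Trans. Inform. Theory*, **64** (2018), 4129–4158.
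18. S. M. Robinson, Normal maps induced by linear transformations, *Math. Oper. Res.*, **17** (1992), 691–714.
19. I. Daubechies, R. DeVore, Approximating a bandlimited function using very coarsely quantized data: A family of stable sigma-delta modulators of arbitrary order, *Ann. Math.*, **158** (2003), 679–710.
20. A. S. Nemirovsky, D. B. Yudin, *Problem complexity and method efficiency in optimization*, Wiley, 1983.
21. E. S. Meckes, *The random matrix theory of the classical compact groups*, Cambridge University Press, 2019.
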